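# Information-Anchored Sensitivity Analysis: A Proof by Three Substitutions

Claude

*Autonomous unpublished manuscript*

**Summary.** Sensitivity analyses of trials with protocol deviations often use reference-based multiple imputation with Rubin's rules. The main support for this practice is a theorem of Cro, Carpenter and Kenward, which gives the gap between Rubin's variance and the information-anchored variance. We give a short proof from one elementary fact: in a polynomial, a quantity that fluctuates on the scale $n^{-1/2}$ can be replaced by its mean at a cost of $O(n^{-1})$ in expectation. Three such substitutions yield the theorem. The same argument covers estimated covariance matrices and finitely many imputations. The published formula holds when parameter draws are uncorrelated between deviation patterns, as its original derivation tacitly assumes. When the patterns share a draw it needs extra terms, which the proof also supplies.

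**Keywords:** controlled multiple imputation, delta method, missing data, Rubin's rules, sensitivity analysis

## 1. Introduction

Patients in longitudinal trials often stop treatment or leave before the final visit. Any estimate of the treatment effect then rests on an assumption about unseen outcomes, and regulatory guidance asks for this assumption to be varied (National Research Council, 2010). Reference-based multiple imputation (MI) does so by imputing deviating patients with the help of another trial arm, while keeping the primary analysis model (Little and Yau, 1996; Carpenter et al., 2013).

The imputation and analysis models are then uncongenial (Meng, 1994), and Rubin's variance overstates the repeated-sampling variance (Seaman et al., 2014). Cro, Carpenter and Kenward (2019), henceforth CCK, gave it a different justification. Their Theorem 1 compares it with the *information-anchored* variance, under which missing data cost the same fraction of information in the primary and sensitivity analyses.

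A toy setting, similar to that of Carpenter et al. (2014) and Bartlett (2021), shows the mechanism. Compare the means of two arms of $n$ patients with known variance $\sigma^2$. Suppose only $n_o=(1-\pi)n$ active outcomes are seen. The complete-data variance is $2\sigma^2/n$ whatever we assume about the mean of the rest. If we impute around a mean drawn with variance $v$, the between-imputation variance is
$$\pi^2v+\pi\sigma^2/n .$$
Under missing at random (MAR), $v=\sigma^2/n_o$. When we impute from the reference arm, $v=\sigma^2/n$. Everything else cancels, leaving a gap of $\pi^2(\sigma^2/n_o-\sigma^2/n)$.

The longitudinal problem has three complications. The complete-data variance is estimated from imputed values, baseline adjustment weights patients unequally, and the anchored variance is a ratio of random quantities. Our aims are:

1. to prove CCK's theorem by removing all three complications with one substitution rule, and
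2. to identify the correction needed when deviation patterns share a parameter draw.

Section 2 recalls the definitions. Section 3 gives the results, and Section 4 relates them to earlier work. The imputation algorithms and proofs are in the appendices. References to parts of CCK follow their arXiv version.

## 2. The Information-Anchored Variance

The subscripts "pri" and "sen" denote the primary and sensitivity analyses. We omit them from statements that apply to each.

Given the observed data $\mathbf Y_{\rm obs}$, each analysis draws $K\ge2$ independent imputations. On each completed data set it computes a treatment estimate $\hat\theta$ and a variance estimate $\hat V$. Let $\hat W$ be the average of the $\hat V$, and $\hat B$ the sample variance of the $\hat\theta$. Rubin's (1987) variance is
$$\hat V_{\rm Rubin}=\hat W+\kappa\hat B,\qquad \kappa=1+1/K .$$
Sample means and variances are unbiased, so
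$$\mathrm E[\hat W\mid \mathbf Y_{\rm obs}]=\mathrm E[\hat V\mid \mathbf Y_{\rm obs}],\qquad \mathrm E[\hat B\mid \mathbf Y_{\rm obs}]=\mathrm{Var}(\hat\theta\mid \mathbf Y_{\rm obs}). \tag{1}$$
For $K=\infty$, $\hat W$ and $\hat B$ equal these conditional moments.

Let $\hat V_{\rm full}$ be the value $\hat V$ would take if the missing outcomes followed the assumption in question and were observed. CCK define
$$\hat V_{\rm anchored}=\frac{\hat V_{\rm Rubin,pri}}{\hat V_{\rm full,pri}}\,\hat V_{\rm full,sen}. \tag{2}$$
The two hypothetical full data sets share $\mathbf Y_{\rm obs}$, and we allow any dependence between their remaining entries. Given $\mathbf Y_{\rm obs}$, the imputations are independent of this pair of data sets.

## 3. Theory for Information-Anchoring

### 3.1. Theoretical Results

We first set out the trial model, which is CCK's. Proposition 1 is the substitution rule, and Proposition 2 checks that it applies to the usual parameter draws. Theorem 1 is the main result.

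#### Trial Data

There are $n$ independent patients in each of an active arm $a$ and a reference arm $r$, with visits $1,\dots,J$. Without deviation, outcomes in arm $z$ are $N(\boldsymbol\mu_z,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite. Visit 1 is baseline, so $\mu_{a,1}=\mu_{r,1}$ by randomisation. The analysis model is the regression of the final outcome on treatment and baseline (ANCOVA), with its usual variance estimate.

The reference arm and $n_o$ active patients are fully observed. For $j=2,\dots,J$, a fixed set $\mathcal D_j$ of $n\pi_j$ active patients is missing from visit $j$ onwards. Sums over $j$ omit empty patterns. Under the primary assumption, MAR, deviators keep the active-arm distribution. Under the sensitivity assumption their post-deviation means change, in a way that may depend on $j$, and their covariance matrix remains $\boldsymbol\Sigma$.

We let $n\to\infty$ with $J$ and $\boldsymbol\Sigma$ fixed and $\pi=\sum_j\pi_j$ bounded away from 0 and 1. The means are bounded and may depend on $n$.

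For $i\in\mathcal D_j$, let $\mathbf P_i=(1,Y_{i,1},\dots,Y_{i,j-1})$, and let $\bar{\mathbf P}_j$ be the average of these rows. Under either assumption,
$$Y_{i,J}=\mathbf P_i\boldsymbol\beta_j+\sigma_je_i, \tag{3}$$
where the $e_i$ are independent standard normal variables, independent of $\mathbf Y_{\rm obs}$. The coefficients $\boldsymbol\beta_j$ depend on the assumption. The residual variance $\sigma_j^2$ does not, since $\boldsymbol\Sigma$ determines it.

An imputation draws parameters $(\tilde{\boldsymbol\beta}_j,\tilde\sigma_j)$ given $\mathbf Y_{\rm obs}$ and, with fresh independent residuals, sets
$$\tilde Y_{i,J}=\mathbf P_i\tilde{\boldsymbol\beta}_j+\tilde\sigma_je_i . \tag{4}$$
Write $\mathbf V_{jl}=\mathrm{Cov}(\tilde{\boldsymbol\beta}_j,\tilde{\boldsymbol\beta}_l\mid\mathbf Y_{\rm obs})$, and let $\mathbf V$ be the matrix with these blocks.

#### The Substitution Rule

Write $U=O_*(c_n)$ if $(\mathrm E|U|^p)^{1/p}=O(c_n)$ as $n\to\infty$, for each fixed $p\ge1$. Call $U$ *stable* if
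$$\mathrm E[U]=O(1)\quad\text{and}\quad U-\mathrm E[U]=O_*(n^{-1/2}).$$
Write $U\approx U'$ if both are stable and $\mathrm E[U]-\mathrm E[U']=O(n^{-1})$. This is an equivalence relation on stable variables, and depends only on their separate distributions. We apply these notions to matrices entry by entry.

Sample averages are stable. By this we mean $n^{-1}$ times a sum of $O(n)$ independent terms with uniformly bounded moments of each order; to check it, expand an even power of the centred sum. Also, $\mathrm E[U\mid\mathbf Y_{\rm obs}]\approx U$ for stable $U$, by Jensen's inequality.

**Proposition 1.**

(a) *If $U_k\approx U_k'$ for $k=1,\dots,q$, then $g(U_1,\dots,U_q)\approx g(U_1',\dots,U_q')$ for any polynomial $g$ of fixed degree with bounded coefficients. No independence is required.*

(b) *If $U>0$ is stable and $1/U=O_*(1)$, then $1/U\approx1/\mathrm E[U]$. This applies to $U=\chi^2_\nu/n$ when $\nu/n$ is bounded away from $0$ and $\infty$.*

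**Proof:** Appendix B.1. □

**Proposition 2.** *For each method and each way of drawing parameters in Appendix A,*
$$\tilde{\boldsymbol\beta}_j\approx\boldsymbol\beta_j,\qquad\tilde\sigma_j\approx\sigma_j,\qquad n\mathbf V\text{ is stable}. \tag{5}$$

**Proof:** Appendix B.2. □

These are the only properties of the draws that we use.

**Theorem 1.** *In the trial above, suppose both analyses impute by (4), with draws satisfying (5). Put*
$$T_{jl}=\pi_j\pi_l\,\mathrm E\big[\bar{\mathbf P}_j(\mathbf V_{{\rm pri},jl}-\mathbf V_{{\rm sen},jl})\bar{\mathbf P}_l^T\big],\qquad \rho=\frac{\mathrm E[\hat B_{\rm pri}]}{\mathrm E[\hat W_{\rm pri}]},$$
*and $Q=\mathrm E[\hat V_{\rm full,sen}]-\mathrm E[\hat V_{\rm full,pri}]$.*

(a) *For $2\le K\le\infty$,*
$$\mathrm E[\hat V_{\rm anchored}]-\mathrm E[\hat V_{\rm Rubin,sen}]=\kappa\sum_{j,l=2}^JT_{jl}+\kappa\rho\,Q+O(n^{-2}). \tag{6}$$

(b) *If $Q=O(n^{-2})$, the last two terms of (6) are together $\rho\,O(n^{-2})$. If also $K=\infty$, and in each analysis $\mathbf V_{jl}=\mathbf 0$ for $j\ne l$, then*
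$$\mathrm E[\hat V_{\rm anchored}]-\mathrm E[\hat V_{\rm Rubin,sen}]=\sum_{j=2}^J\pi_j^2\,\mathrm E\big[\bar{\mathbf P}_j(\mathbf V_{{\rm pri},jj}-\mathbf V_{{\rm sen},jj})\bar{\mathbf P}_j^T\big]+\frac{\mathrm E[\hat B_{\rm pri}]}{\mathrm E[\hat W_{\rm pri}]}\,O(n^{-2}). \tag{7}$$

**Proof:** Appendix B.3. □

Equation (7) is CCK's Theorem 1, with the remainder written as in their proof. They print the sum without an expectation, which is needed because the summands are random. The hypothesis $Q=O(n^{-2})$ is their condition (3). Their derivation also takes $K=\infty$, and treats the draws for different patterns as uncorrelated when it evaluates $\mathrm E[\hat B]$.

### 3.2. Further Comments

(a) *Shared draws.* CCK's statement refers to an algorithm in which one parameter draw serves every pattern. With a single deviation time this makes no difference. With several, (7) can be false, and (6) is the correct form.

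For example, let $J=3$, let $\boldsymbol\Sigma=\mathbf I$ be known, and let all means be zero, so that $Q=0$. Take $K=\infty$. MAR imputes every deviator around $\tilde\mu_{a,3}$, which has posterior variance $1/n_o$. Jump to reference uses $\tilde\mu_{r,3}$, which has posterior variance $1/n$. Hence
$$T_{jl}=\pi_j\pi_l\left(\frac1{n_o}-\frac1n\right)\quad\text{for all }j,l.$$
With $\pi_2=\pi_3=1/4$, the gap is $1/(4n)+O(n^{-2})$, while the diagonal terms give only $1/(8n)$.

(b) *Size of the gap.* For general $\pi$ in this example, the leading terms of the gap and the anchored variance are $\pi^3/\{n(1-\pi)\}$ and $(2-\pi)/\{n(1-\pi)\}$. The relative gap therefore tends to $\pi^3/(2-\pi)$. This is about 0.4% when a fifth of active patients deviate and 4% when two fifths do, in line with CCK's practical conclusion.

(c) *The $\delta$-method.* Adding fixed constants to the MAR imputations leaves $\mathbf V$ unchanged, so every $T_{jl}$ vanishes. The gap is then $\kappa\rho Q+O(n^{-2})$, with no condition on $Q$.

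(d) *Scope.* Like CCK's theorem, ours has fixed deviation patterns and a complete reference arm. Their proof treats the covariance matrix as known in the imputation model. Proposition 2 also allows it to be estimated.

#### Summary

Up to $O(n^{-2})$, the gap has two sources: the precision of the imputation coefficients, and the change $Q$ in the full-data variance. Under CCK's condition only the first remains.

## 4. Discussion

The closest earlier argument is CCK's own, and we know of no other proof of their theorem. We keep its plan of treating the within- and between-imputation variances separately and cancelling the residual contribution. We do not need its stacked vector of potential outcomes, its selection matrices, its expansions over the $K$ imputations, or a separate treatment of finite $K$. Nor do we evaluate an expected full-data variance. It is enough that an imputed data set becomes a full data set when the drawn parameters are replaced by the true ones.

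CCK also take three steps without deriving error bounds. They identify the within-imputation variance with the full-data variance, give each deviator the weight $1/n$, and replace the expectation of a ratio by a ratio of expectations. Here each step is an instance of Proposition 1. That proposition is a form of the classical delta method for moments (Cramér, 1946, Section 27.7; Oehlert, 1992). Our contribution is to reduce the whole theorem to it, and to obtain (6) as a result.

Other ingredients also have precedents. That $\hat W$ should estimate the complete-data variance is one of Rubin's (1987) conditions for proper imputation. Tang (2016) exploits the fact that controlled and MAR imputation distributions differ only in their means. Burger (2026) combines this fact with the law of total variance for affine functions of completed latent Gaussian data, much as in our second step, but does not claim an anchoring theorem. Atkinson et al. (2021) extend information-anchoring to censored log-normal outcomes.

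A separate question is how Rubin's variance compares with the repeated-sampling variance. Tang (2017) derives the bias, and Bartlett (2021) argues for reporting the latter. Theorem 1 does not decide between them. It says how closely Rubin's rules meet the anchoring criterion, for those who adopt it.

## Appendix A: Algorithms for Controlled Multiple Imputation

The imputation model gives arm $z$ a mean $\boldsymbol\mu_z$ and covariance matrix $\boldsymbol\Sigma_z$. Let $\boldsymbol\lambda_{z,j}$ and $\sigma^2_{z,j}$ be the implied slopes and residual variance in the regression of visit $J$ on visits $1,\dots,j-1$. A controlled method gives a deviator with history $\mathbf Y_{<j}$ the final-visit distribution
$$N\big\{\eta_J+(\mathbf Y_{<j}-\boldsymbol\eta_{<j})\boldsymbol\lambda_{z,j},\ \sigma^2_{z,j}\big\}.$$
At the true parameters this is (3), and at drawn parameters it is (4). For each $j$ we allow either arm $z$, and any $\boldsymbol\eta$ that is affine in $(\boldsymbol\mu_a,\boldsymbol\mu_r)$ with bounded coefficients. Table 1 lists the cases considered by CCK.

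**Table 1.** MAR and controlled imputation methods.

| Method | $\boldsymbol\eta_{<j}$ | $\eta_J$ | $z$ |
|---|---|---|---|
| MAR | $\boldsymbol\mu_{a,<j}$ | $\mu_{a,J}$ | $a$ |
| Jump to reference | $\boldsymbol\mu_{a,<j}$ | $\mu_{r,J}$ | $r$ |
| Copy increments in reference | $\boldsymbol\mu_{a,<j}$ | $\mu_{a,j-1}+\mu_{r,J}-\mu_{r,j-1}$ | $r$ |
| Last mean carried forward | $\boldsymbol\mu_{a,<j}$ | $\mu_{a,j-1}$ | $a$ |
| Copy reference | $\boldsymbol\mu_{r,<j}$ | $\mu_{r,J}$ | $r$ |
| $\delta$-method | $\boldsymbol\mu_{a,<j}$ | $\mu_{a,J}+(J+1-j)\delta$ | $a$ |

The parameters may be drawn in any of three ways.

(i) *Known covariance.* Set $\boldsymbol\Sigma_z=\boldsymbol\Sigma$, and draw each $\boldsymbol\mu_z$ from its MAR posterior under a flat prior.

(ii) *Normal approximation*, as in CCK's proof. Set $\tilde\sigma_j=\sigma_j$, and draw $\tilde{\boldsymbol\beta}_j\sim N(\hat{\boldsymbol\beta}_j,\mathbf V_{jj})$ independently for each $j$. Here $\hat{\boldsymbol\beta}_j$ may be the least squares estimate from the active completers (for MAR) or the reference arm (for copy reference), with design matrix $\mathbf Z$ and $\mathbf V_{jj}=\sigma_j^2(\mathbf Z^T\mathbf Z)^{-1}$. For any method, it may instead be the maximum likelihood estimate, with its delta-method covariance matrix.

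(iii) *Unknown covariance*, as in Carpenter et al. (2013). Draw each $(\boldsymbol\mu_z,\boldsymbol\Sigma_z)$ from its MAR posterior under the prior $|\boldsymbol\Sigma_z|^{-(J+1)/2}$.

In (i) and (iii), the patterns may share one draw or use independent draws.

## Appendix B: Proofs

### B.1. Proof of Proposition 1

Sums are immediate. For products and reciprocals, write lower-case letters for expectations:
$$U_1U_2-u_1u_2=u_2(U_1-u_1)+u_1(U_2-u_2)+(U_1-u_1)(U_2-u_2),$$
$$\frac1U-\frac1u=-\frac{U-u}{u^2}+\frac{(U-u)^2}{u^2U}.$$
Here $1/u\le\mathrm E[1/U]=O(1)$. In each line the linear terms have mean zero and are $O_*(n^{-1/2})$, and the last term is $O_*(n^{-1})$ by Hölder's inequality. So $U_1U_2\approx u_1u_2\approx u_1'u_2'\approx U_1'U_2'$, which gives (a) by induction, and $1/U\approx1/u$. Finally, $\chi^2_\nu/n$ is a sample average, and $\mathrm E[(\chi_\nu^2)^{-p}]=\prod_{k=1}^p(\nu-2k)^{-1}$ for integers $p<\nu/2$. □

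### B.2. Proof of Proposition 2

Independent draws for different patterns only replace the off-diagonal blocks of $\mathbf V$ by zero. So in (i) and (iii) it suffices to consider a shared draw.

*Case (i).* Only the intercepts are drawn, and they are affine in the $\tilde{\boldsymbol\mu}_z$. The posterior covariance of $\boldsymbol\mu_z$ is non-random and at most $\boldsymbol\Sigma/n_o$. Unconditionally, $\tilde{\boldsymbol\mu}_z-\boldsymbol\mu_z$ is normal with mean zero and twice that covariance. This gives (5).

*Case (ii).* Consider any regression of a later visit on an intercept and the first $q\ge0$ visits, in a fixed set of $m\ge n_o$ patients observed in one arm. Denote its design matrix, coefficients and residual variance by $\mathbf Z$, $\boldsymbol\gamma$ and $\omega^2$. The Wishart determinant formula (Anderson, 2003, Section 7.5) says that $|\mathbf Z^T\mathbf Z|$ is distributed as $m|\boldsymbol\Sigma_{\le q}|\prod_{k=1}^q\chi^2_{m-k}$, with independent factors. By Cramer's rule and Proposition 1, $\mathbf C=(\mathbf Z^T\mathbf Z/n)^{-1}$ is therefore stable. Given $\mathbf Z$, the least squares estimate is $N(\boldsymbol\gamma,\omega^2\mathbf C/n)$, so $\hat{\boldsymbol\gamma}\approx\boldsymbol\gamma$.

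Now parametrise each arm by the regressions of each visit on all earlier visits, and let $\boldsymbol\gamma$ collect their coefficients. Substituting each regression into the next shows that $\boldsymbol\mu_z$ and $\boldsymbol\lambda_{z,j}$ are polynomials in $\boldsymbol\gamma$, and that $\sigma^2_{z,j}$ is a polynomial in $\boldsymbol\gamma$ and the $\omega^2$. Thus the stacked coefficients are $\boldsymbol\beta=g(\boldsymbol\gamma)$ for a polynomial map $g$, with maximum likelihood estimate $g(\hat{\boldsymbol\gamma})$.

For either choice of estimate, it follows that $\hat{\boldsymbol\beta}_j\approx\boldsymbol\beta_j$ and that $n\mathbf V_{jj}$ is a polynomial in stable variables. The added normal noise has mean zero and is $O_*(n^{-1/2})$, so (5) holds.

*Case (iii).* We use the standard factorisation of the posterior for monotone data (Schafer, 1997, Section 6.5). The regressions just described are independent a posteriori. That for visit $t$, with $m$ patients and residual sum of squares RSS, is drawn as
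$$\tilde\omega^2=\mathrm{RSS}/\chi^2_{m+t-J-1},\qquad \tilde{\boldsymbol\gamma}\mid\tilde\omega\sim N(\hat{\boldsymbol\gamma},\tilde\omega^2\mathbf C/n).$$
Since $\mathrm{RSS}\sim\omega^2\chi^2_{m-t}$, we have $\tilde\omega^2\approx\omega^2$ and $\tilde{\boldsymbol\gamma}\approx\boldsymbol\gamma$. Proposition 1 gives $\tilde{\boldsymbol\beta}_j\approx\boldsymbol\beta_j$ and $\tilde\sigma_j^2\approx\sigma_j^2$. Then $\tilde\sigma_j\approx\sigma_j$, because
$$2\sigma_j(\tilde\sigma_j-\sigma_j)=(\tilde\sigma_j^2-\sigma_j^2)-\frac{(\tilde\sigma_j^2-\sigma_j^2)^2}{(\tilde\sigma_j+\sigma_j)^2}.$$
Finally, $g(\tilde{\boldsymbol\gamma})=\boldsymbol\beta+\mathbf G(\tilde{\boldsymbol\gamma}-\boldsymbol\gamma)+O_*(n^{-1})$, where $\mathbf G$ is the Jacobian at $\boldsymbol\gamma$. Hence
$$n\mathbf V=\mathbf G\,\{n\,\mathrm{Cov}(\tilde{\boldsymbol\gamma}\mid\mathbf Y_{\rm obs})\}\,\mathbf G^T+O_*(n^{-1/2}).$$
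This is stable, as the matrix in braces is block diagonal with stable blocks $\mathrm E[\tilde\omega^2\mid\mathbf Y_{\rm obs}]\,\mathbf C$. □

### B.3. Proof of Theorem 1

Write $x$ for baseline, $y$ for the final outcome and $\Delta=\bar x_a-\bar x_r$. Let $s_{xx},s_{xy},s_{yy}$ be the pooled within-arm sums of squares and products, divided by $n$. The ANCOVA formulae are
$$\hat\theta=\bar y_a-\bar y_r-\Delta\frac{s_{xy}}{s_{xx}},\qquad n\hat V=\frac{n}{2n-3}\Big(2+\frac{\Delta^2}{s_{xx}}\Big)\Big(s_{yy}-\frac{s_{xy}^2}{s_{xx}}\Big). \tag{8}$$
Since $ns_{xx}\sim\Sigma_{11}\chi^2_{2n-2}$, the factor $1/s_{xx}$ is stable. For each analysis put
$$F=n\hat V_{\rm full},\qquad W=n\,\mathrm E[\hat V\mid\mathbf Y_{\rm obs}],\qquad B=n\,\mathrm{Var}(\hat\theta\mid\mathbf Y_{\rm obs}),$$
where $\hat V$ and $\hat\theta$ come from one imputation.

**Step 1: replace the drawn parameters by the true ones.** By (4) and (8), $n\hat V$ is a polynomial in the $\tilde{\boldsymbol\beta}_j$, the $\tilde\sigma_j$, $1/s_{xx}$, and sample averages of products of observed outcomes and the $e_i$. Substituting $(\boldsymbol\beta_j,\sigma_j)$ for $(\tilde{\boldsymbol\beta}_j,\tilde\sigma_j)$ turns (4) into (3), so the result is distributed as $F$. Proposition 1 gives $n\hat V\approx F$, and therefore
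$$W\approx F. \tag{9}$$

**Step 2: replace the baseline imbalance by zero.** In $\hat\theta$, the final outcome of active patient $i$ has coefficient $w_i/n$, where $w_i=1-\Delta(x_i-\bar x_a)/s_{xx}$. Put $\mathbf A_j=n^{-1}\sum_{i\in\mathcal D_j}w_i\mathbf P_i$. The $e_i$ are independent of the draws, so (4) gives
$$B=\sum_{j,l}\mathbf A_j(n\mathbf V_{jl})\mathbf A_l^T+\sum_j\mathrm E[\tilde\sigma_j^2\mid\mathbf Y_{\rm obs}]\;\frac1n\sum_{i\in\mathcal D_j}w_i^2 .$$
On expanding $w_i$, this is a polynomial in $\Delta$ and other stable variables. Randomisation gives $\Delta\approx0$, and substituting $0$ makes every $w_i$ equal to 1. As $\mathrm E[\tilde\sigma_j^2\mid\mathbf Y_{\rm obs}]\approx\sigma_j^2$,
$$B\approx n\sum_{j,l}\pi_j\pi_l\,\bar{\mathbf P}_j\mathbf V_{jl}\bar{\mathbf P}_l^T+\sum_j\pi_j\sigma_j^2 . \tag{10}$$

**Step 3: replace each factor of the ratio by its mean.** Let $f=\mathrm E[F]$ and $b=\mathrm E[B]$. Under the primary assumption the ANCOVA model is correct, with residual variance $\sigma_2^2$. So (8) bounds $F_{\rm pri}$ below by a $2\sigma_2^2\chi^2_{2n-3}/(2n-3)$ variable, and $1/F_{\rm pri}\approx1/f_{\rm pri}$. By (1), (2) and (9),
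$$n\,\mathrm E[\hat V_{\rm anchored}]=\mathrm E\Big[(W_{\rm pri}+\kappa B_{\rm pri})\frac{F_{\rm sen}}{F_{\rm pri}}\Big]=(f_{\rm pri}+\kappa b_{\rm pri})\frac{f_{\rm sen}}{f_{\rm pri}}+O(n^{-1}),$$
$$n\,\mathrm E[\hat V_{\rm Rubin,sen}]=f_{\rm sen}+\kappa b_{\rm sen}+O(n^{-1}).$$
Their difference is
$$\kappa(b_{\rm pri}-b_{\rm sen})+\kappa\frac{b_{\rm pri}}{f_{\rm pri}}(f_{\rm sen}-f_{\rm pri})+O(n^{-1}).$$
The last sum in (10) is common to both analyses, so $b_{\rm pri}-b_{\rm sen}=n\sum_{j,l}T_{jl}+O(n^{-1})$. Also $f_{\rm sen}-f_{\rm pri}=nQ$, and $b_{\rm pri}/f_{\rm pri}=\rho+O(n^{-1})$ by (9). Dividing by $n$ proves (a).

The quadratic form in (10) is non-negative, so $b_{\rm pri}\ge\sum_j\pi_j\sigma_j^2+O(n^{-1})$. Since $\mathrm E[W_{\rm pri}]$ is bounded, $\rho$ is bounded away from zero. Any $O(n^{-2})$ term is therefore $\rho\,O(n^{-2})$, and (b) follows. □
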